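# Logistic Fictitious Play With "Look-Ahead" Batches: Near-Optimal Rounds and Samples for Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic fictitious play draws one action per player from a logit response in each round. We ask how few rounds suffice when many actions can be drawn at once. A method may sample logit responses to weighted combinations of actions it already knows, and may read the payoffs between known actions. For $m\times n$ zero-sum games with payoffs in $[-1,1]$, we give a method that reaches duality gap $\varepsilon$ with high probability, using $\tilde O(\varepsilon^{-2/3})$ rounds and $\tilde O(\varepsilon^{-2})$ samples. Earlier methods of this kind use order $1/\varepsilon$ rounds. Both exponents are optimal. On sufficiently large games, every randomized method needs $\Omega(\varepsilon^{-2})$ queries, and it needs $\Omega(\varepsilon^{-2/3})$ rounds unless it makes more than $\varepsilon^{2/3}m/5$ queries. With probability at least $2/3$, our method also approximates the logit equilibrium with condition number $\kappa\ge9$ to Kullback–Leibler error $\varepsilon$, using $\tilde O(\kappa^{1/3})$ rounds and $\tilde O(\kappa/\varepsilon)$ samples. On a parallel machine with real arithmetic, it reaches duality gap $\varepsilon$ in depth $\tilde O(\varepsilon^{-2/3})$ and work $\tilde O((m+n)\varepsilon^{-2}+\varepsilon^{-4})$.

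## 1 Introduction

Fix a payoff matrix $A\in[-1,1]^{m\times n}$ with $m,n\ge2$, and consider the zero-sum game

$$p^*:=\min_{x\in\Delta_n}\ \max_{y\in\Delta_m}\ y^\top Ax,\tag{P}$$

where $\Delta_n$ and $\Delta_m$ are probability simplices. Player I chooses columns and player II chooses rows. We seek a pair with small duality gap

$$\operatorname{gap}(x,y):=\max_j\,(Ax)_j-\min_i\,(A^\top y)_i .$$

For $v\in\mathbb R^m$ and $v'\in\mathbb R^n$, define the *logit responses* $\mathsf P_{\rm x}(v)\in\Delta_n$ and $\mathsf P_{\rm y}(v')\in\Delta_m$ by

$$\mathsf P_{\rm x}(v)_i\propto\exp\big(-(A^\top v)_i\big),\qquad \mathsf P_{\rm y}(v')_j\propto\exp\big((Av')_j\big).$$

For a regularization parameter $\eta>0$, the *logit equilibrium* $z^*=(x^*,y^*)$ is the unique solution of $x^*=\mathsf P_{\rm x}(y^*/\eta)$ and $y^*=\mathsf P_{\rm y}(x^*/\eta)$. We call $\kappa:=\eta^{-2}$ the condition number. The classical process built on these responses is logistic fictitious play (LFP), due to Fudenberg and Kreps [1].

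> **Algorithm 1: LFP**
>
> **Input:** $(x^0,y^0)\in\Delta_n\times\Delta_m$, $\eta>0$, and step-sizes $\alpha_t\in(0,1]$.
>
> **At iteration $t=0,1,\ldots$:**
> 1. Draw $i\sim\mathsf P_{\rm x}(y^t/\eta)$ and $j\sim\mathsf P_{\rm y}(x^t/\eta)$.
> 2. Set $x^{t+1}:=(1-\alpha_t)x^t+\alpha_te_i$ and $y^{t+1}:=(1-\alpha_t)y^t+\alpha_te_j$.

LFP uses the game only through samples, so it applies even when the actions are too many to list. However, each sample must wait for the previous one. We study how much of this waiting is necessary.

A *logit-sampling method* proceeds in rounds. In each round it submits a list of queries, each of one of two kinds:

- It names an action.
- It specifies a real vector $v$, supported on actions known from earlier rounds, and receives an independent sample from $\mathsf P_{\rm x}(v)$ or $\mathsf P_{\rm y}(v)$.

An action is *known* once it has been named or sampled. Payoffs between known actions are free, as are computation and randomness. At the end, the method may output any pair $(x,y)$. Its costs are the number of rounds and the total number of queries.

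### 1.1 Review of Known Computational Guarantees

Hofbauer and Sandholm [2] proved that LFP converges almost surely under the usual step-size conditions. Zhao and Zhu [3] identified its deterministic version with a generalized Frank-Wolfe method that averages both primal and dual variables. They showed that this version reduces the regularized duality gap to $\varepsilon$ in $O(\kappa\ln(1/\varepsilon))$ iterations, and they studied a local $O(1/t)$ rate for Algorithm 1.

For (P) itself, Grigoriadis and Khachiyan [4] let $\eta$ decrease over time. They reach gap $\varepsilon$ in $\tilde O(\varepsilon^{-2})$ rounds, with one sample per player in each round and total work $\tilde O((m+n)\varepsilon^{-2})$. Batched versions of the mirror-prox and optimistic methods [5, 6] use $\tilde O(\varepsilon^{-2})$ samples in $\tilde O(1/\varepsilon)$ rounds. To our knowledge, this is the smallest number of rounds previously obtained by a logit-sampling method.

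More is known when the full products $Ax$ and $A^\top y$ are available. The methods of Nemirovski [7] and Nesterov [8] use $\tilde O(1/\varepsilon)$ products. Karmarkar, O'Carroll and Sidford reduced this to $\tilde O(\varepsilon^{-8/9})$ [9], and then to $\tilde O(\varepsilon^{-2/3})$ [10]. The latter bound matches a lower bound of Kornowski and Shamir [11] for deterministic algorithms.

These results do not answer our question. The algorithms of [9, 10] learn low-rank models of $A$ from full products, which samples do not supply. The lower bound does not cover randomized methods with many queries per round. In addition, [10] leaves improvements in parallel depth as an open direction.

### 1.2 Main Contributions

We determine both costs of logit-sampling methods up to logarithmic factors, and show that one method attains both.

1. **Upper bound (Theorem 3.1).** Algorithm 2 reaches gap $\varepsilon$ with high probability, using $\tilde O(\varepsilon^{-2/3})$ rounds and $\tilde O(\varepsilon^{-2})$ samples. Every query is a logit response to a mixed strategy, with a regularization parameter that varies during the run.
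2. **Lower bounds (Theorem 4.1).** Let $\varepsilon\le1/64$, $m\ge\varepsilon^{-2}$ and $n\ge8\varepsilon^{-2}\ln(100m)$. Every method that succeeds with probability $2/3$ needs $\Omega(\varepsilon^{-2})$ queries. If it makes at most $\varepsilon^{2/3}m/5$ queries, it needs $\Omega(\varepsilon^{-2/3})$ rounds.
3. **Logit equilibria (Theorem 3.2).** For $\eta\le1/3$, Algorithm 2 finds, with probability at least $2/3$, a logit response within Kullback–Leibler (KL) divergence $\varepsilon$ of $z^*$. It uses $\tilde O(\kappa^{1/3})$ rounds and $\tilde O(\kappa/\varepsilon)$ samples, and needs no starting point near $z^*$.
4. **Parallel computation (Theorem 5.1).** Given access to the entries of $A$ and unit-cost real arithmetic, gap $\varepsilon$ can be reached in depth $\tilde O(\varepsilon^{-2/3})$ and work $\tilde O((m+n)\varepsilon^{-2}+\varepsilon^{-4})$. For $m+n\ge\varepsilon^{-2}$, this is the work bound of [4]. We know of no earlier algorithm that combines such work with depth polynomially smaller than $1/\varepsilon$.

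Our outer loop is adapted from [9]. It takes proximal steps, and uses bisection to ensure that each step either has full length or moves the response appreciably. We also take from [9] the observation that an explicit step predicts a short proximal step up to constant factors. This line of work descends from [12, 13]. Reusing samples by reweighting appears in parallel convex optimization [14], and solving a restricted game is the idea of the double oracle method [15]. Our hard instance uses a chain, as in Nemirovski's parallel lower bound [16].

The new step in the upper bound is to compute and certify each proximal step from small batches, in a constant number of rounds per trial step-size. The new step in the lower bound is to hide the chain among decoys with the same distribution, which works for every regularization parameter at once.

**Notations.** Let $\mathcal Z:=\Delta_n\times\Delta_m$ and $L:=\ln(mn)$. For $z=(z_{\rm x},z_{\rm y})\in\mathbb R^n\times\mathbb R^m$, let $\|z\|:=(\|z_{\rm x}\|_1^2+\|z_{\rm y}\|_1^2)^{1/2}$, with dual norm $\|z\|_*:=(\|z_{\rm x}\|_\infty^2+\|z_{\rm y}\|_\infty^2)^{1/2}$. For $p,q\in\mathcal Z$, let $h(p)$ be the sum of the two negative entropies and $D(p,q)$ the sum of the two KL divergences. The notation $\tilde O$ hides powers of logarithms of $m$, $n$, $\kappa$, $1/\varepsilon$ and the inverse failure probability.

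## 2 Preliminaries

Define $Jz:=(-A^\top z_{\rm y},Az_{\rm x})$. Then

$$\langle z,Jz\rangle=0,\qquad \|Jz\|_*\le\|z\|.\tag{2.1}$$

For a distribution $q$ and a vector $\theta$, the *tilt* $q[\theta]$ is the distribution proportional to $q\,e^\theta$. For pairs, we tilt each component. Write $\mathsf P(u):=(\mathsf P_{\rm x}(u_{\rm y}),\mathsf P_{\rm y}(u_{\rm x}))$, so that $\mathsf P(u+v)=\mathsf P(u)[Jv]$.

Pinsker's inequality gives $D(p,q)\ge\frac12\|p-q\|^2$. Hence, for $p=q[\theta]$ and $p'=q[\theta']$,

$$\|p-p'\|^2\le D(p,p')+D(p',p)=\langle p-p',\theta-\theta'\rangle.\tag{2.2}$$

In particular, $\|p-p'\|\le\|\theta-\theta'\|_*$.

Next, define the convex potential

$$\Psi(u):=\ln\sum_i e^{-(A^\top u_{\rm y})_i}+\ln\sum_j e^{(Au_{\rm x})_j}.$$

Its derivative at $u$ in direction $v$ is $\langle\mathsf P(u),Jv\rangle$. For $p\in\mathcal Z$, direct calculation and (2.2) give

$$D(p,\mathsf P(u))=\Psi(u)+h(p)-\langle p,Ju\rangle,\tag{2.3}$$

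$$\Psi(u+v)\le\Psi(u)+\langle\mathsf P(u),Jv\rangle+\tfrac12\|Jv\|_*^2.\tag{2.4}$$

Combining these two facts, we obtain

$$D(p,\mathsf P(u+v))\le D(p,\mathsf P(u))+\langle\mathsf P(u)-p,Jv\rangle+\tfrac12\|Jv\|_*^2.\tag{2.5}$$

Also, $\Psi(0)=L$, and

$$\Psi(\sigma z)\ge\sigma\operatorname{gap}(z)\ge0\qquad\text{for }z\in\mathcal Z,\ \sigma\ge0.\tag{2.6}$$

Now fix $\eta\ge0$ and $u$ with $\eta\|u\|\le\sqrt2$, and let $w:=\mathsf P(u)$. For a step-size $\lambda\ge0$ with $\eta\lambda\le1$, define

$$U_\lambda(p):=(1-\eta\lambda)u+\lambda p,\qquad G_\lambda(p):=D\big(p,\mathsf P(U_\lambda(p))\big).$$

The *implicit step* $p_\lambda\in\mathcal Z$ is the solution of $p_\lambda=\mathsf P(U_\lambda(p_\lambda))$. It exists by Brouwer's theorem, and it is unique by (2.1) and (2.2). Up to scaling, $G_\lambda$ is the duality gap of the regularized game that defines $p_\lambda$, the same certificate as in [3].

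**Lemma 2.1.** *Let $p\in\mathcal Z$, and let $\lambda,\lambda'$ be step-sizes as above.*

*(i) $\|p-p_\lambda\|^2\le2G_\lambda(p)$.*

*(ii) $\|p_\lambda-p_{\lambda'}\|\le3|\lambda-\lambda'|$.*

*(iii) If $\eta=0$, then $\Psi(U_\lambda(p))=\Psi(u)-D(p,w)+G_\lambda(p)$.*

*(iv) If $\eta>0$, then $D(z^*,\mathsf P(U_\lambda(p)))\le(1-\eta\lambda)\,[D(z^*,w)-D(p,w)]+G_\lambda(p)$.*

*Proof.* By convexity and (2.1),

$$\Psi(U_\lambda(p))\ge\Psi(U_\lambda(p_\lambda))-\lambda\langle p,Jp_\lambda\rangle .$$

Substituting this into (2.3) gives $G_\lambda(p)\ge D(p,p_\lambda)$, which implies (i).

For (ii), note that $U_\lambda(p_\lambda)-U_{\lambda'}(p_{\lambda'})=\lambda'(p_\lambda-p_{\lambda'})+(\lambda-\lambda')(p_\lambda-\eta u)$. By (2.1) and (2.2),

$$\|p_\lambda-p_{\lambda'}\|^2\le(\lambda-\lambda')\langle p_\lambda-p_{\lambda'},J(p_\lambda-\eta u)\rangle ,$$

and $\|p_\lambda-\eta u\|\le2\sqrt2<3$.

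Part (iii) follows by applying (2.3) at $u$ and at $u+\lambda p$.

For (iv), since $z^*=\mathsf P(z^*/\eta)$, (2.3) gives $\eta D(p,z^*)=\eta h(p)-\eta h(z^*)+\langle z^*,Jp\rangle$. Therefore

$$\begin{aligned}D(z^*,\mathsf P(U_\lambda(p)))-G_\lambda(p)&=h(z^*)-h(p)-\langle z^*-p,JU_\lambda(p)\rangle\\&=(1-\eta\lambda)[D(z^*,w)-D(p,w)]-\eta\lambda D(p,z^*).\end{aligned}$$

Dropping the last term completes the proof. ∎

## 3 Convergence Rate of LFP With Look-Ahead Batches

The method takes as input $\eta\ge0$, a largest step-size $\Lambda\ge1$ with $\eta\Lambda\le1/2$, an iteration count $T$, a failure probability $\delta\in(0,1)$, and a sampling accuracy $\xi$. We set

$$r:=\frac1{32\Lambda}\qquad\text{and require}\qquad0<\xi\le\frac r{128\Lambda}.\tag{3.1}$$

The remaining parameters are

$$B:=\lceil\log_2(8\Lambda/r)\rceil,\qquad \ell:=\ln\frac{12(B+2)T(m+n)}\delta,\qquad k:=\lceil4\ell/\xi^2\rceil .$$

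A *batch* $\hat p$ from $p\in\mathcal Z$ consists of $k$ independent samples for each player, identified with the pair of empirical distributions. By Hoeffding's inequality,

$$\Pr\big(\|J(\hat p-p)\|_*>s\xi\big)\le2(m+n)e^{-s^2\ell}\qquad\text{for }s\ge1.\tag{3.2}$$

Since $e^\ell\ge2(m+n)$, integrating this bound gives $\mathbb E\|J(\hat p-p)\|_*^2\le2\xi^2$.

> **Algorithm 2: LFP with look-ahead batches**
>
> **Initialize:** $u^0:=0$.
>
> **At iteration $t=0,\ldots,T-1$**, with $U_\lambda$ defined by $u=u^t$:
> 1. Run Trial$(u^t,\Lambda)$. If it accepts, set $\lambda_t:=\Lambda$. Otherwise, start from $[\lambda_-,\lambda_+]=[0,\Lambda]$ and bisect $B$ times. An accepted midpoint replaces $\lambda_-$, and a rejected midpoint replaces $\lambda_+$. Then set $\lambda_t:=\lambda_-$.
> 2. Let $z^t$ be the point returned by the accepted trial at $\lambda_t$ (any point if $\lambda_t=0$). Define $p^t:=\mathsf P(U_{\lambda_t}(z^t))$.
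> 3. Draw a fresh batch $\hat p^t$ from $p^t$, and set $u^{t+1}:=(1-\eta\lambda_t)u^t+\lambda_t\hat p^t$.

> **Algorithm 3: Trial$(u,\lambda)$**
>
> 1. Draw a batch $\hat w$ from $w=\mathsf P(u)$.
> 2. Draw a batch $\hat q$ from $q:=\mathsf P(U_\lambda(\hat w))$.
> 3. Let $\bar z$ be the solution of $\bar z=\hat q[\lambda J(\bar z-\hat w)]$. Compute a point $z\in\mathcal Z$, supported on the batch $\hat q$, such that $\|z-\bar z\|\le\xi/\Lambda$ whenever $\|\lambda J(\bar z-\hat w)\|_*\le1/8$.
> 4. Draw a batch $\hat p$ from $p:=\mathsf P(U_\lambda(z))$.
> 5. Draw a fresh batch from $p$ and one from $w^+:=\mathsf P(U_\lambda(\hat p))$. Accept and return $z$ if $|(J(\hat p-z))_a|\le7\xi$ for every action $a$ in these two batches. Otherwise reject.

The point $\bar z$ is the logit equilibrium of a $k\times k$ game on the sampled actions. It exists and is unique for the same reasons as $p_\lambda$. Since computation is free until Section 5, one may take $z=\bar z$.

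Steps 3 and 5 of a trial involve only payoffs between known actions. A trial takes four rounds. Hence Algorithm 2 uses $O(BT)$ rounds and $O(BTk)$ queries.

Each $u^t$ is a nonnegative multiple of a point of $\mathcal Z$, and $\eta\|u^t\|\le\sqrt2$. When $\eta>0$, the vector $\eta u^t$ follows the averaging step of Algorithm 1 with $\alpha_t=\eta\lambda_t$.

### 3.1 Computing an Implicit Step From Samples

The first lemma says that one batch represents a whole family of tilts. Its proof is in Appendix A.

**Lemma 3.1.** *Fix $q\in\Delta_n$ and $\phi\in\mathbb R^n$ with $\|\phi\|_\infty\le1/16$. Let $\hat q$ be the empirical distribution of $k$ independent samples from $q$. With probability at least $1-4e^{-\ell}$,*

$$\|A(\hat q[\theta]-q[\theta])\|_\infty\le2\sqrt2\,\xi\qquad\text{for all }\theta=\phi+A^\top d\text{ with }\|d\|_1\le1/16 .$$

*The same holds for player II, with $A$ and $A^\top$ interchanged.*

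In the next two lemmas, $u$ and $\lambda\in[0,\Lambda]$ are fixed.

**Lemma 3.2.** *If $\|p_\lambda-w\|\le r$, then Trial$(u,\lambda)$ accepts with probability at least $1-8(m+n)e^{-\ell}$.*

*Proof.* By (3.2), we may assume that $\|J(\hat w-w)\|_*\le\xi$. Condition on $\hat w$, and put

$$\theta^\circ:=\lambda J(p_\lambda-\hat w),\qquad z^\circ:=\hat q[\theta^\circ].$$

Then $p_\lambda=q[\theta^\circ]$ and $\|\theta^\circ\|_*\le\Lambda(r+\xi)\le1/16$. Applying Lemma 3.1 to each player with $d=0$, we may assume that

$$\|J(z^\circ-p_\lambda)\|_*\le4\xi.\tag{3.3}$$

Let $\theta:=\lambda J(\bar z-\hat w)$, so that $\bar z=\hat q[\theta]$. By (2.2) and (2.1),

$$\|\bar z-z^\circ\|^2\le\lambda\langle\bar z-z^\circ,J(\bar z-p_\lambda)\rangle=\lambda\langle\bar z-z^\circ,J(z^\circ-p_\lambda)\rangle .$$

Thus $\|\bar z-z^\circ\|\le4\Lambda\xi$. We now split $\theta=\phi+Jd$, where

$$\phi:=\lambda J(z^\circ-\hat w),\qquad d:=\lambda(\bar z-z^\circ).$$

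By (3.1) and (3.3), we have $\|\phi\|_*\le\Lambda(r+5\xi)\le1/16$ and $\|d\|\le4\Lambda^2\xi\le1/16$. In particular, $\|\theta\|_*\le1/8$.

The vector $\phi$ is random. However, its component

$$\phi_{\rm x}=-\lambda A^\top\big(\hat q_{\rm y}[\theta^\circ_{\rm y}]-\hat w_{\rm y}\big)$$

depends only on player II's samples, which are independent of player I's. We can therefore apply Lemma 3.1 to player I conditionally on $\hat q_{\rm y}$, on the event $\|\phi_{\rm x}\|_\infty\le1/16$. The same applies to player II conditionally on $\hat q_{\rm x}$. Because that lemma is uniform in $d$, and $q[\theta]=\mathsf P(U_\lambda(\bar z))$, we obtain

$$\|J(\bar z-\mathsf P(U_\lambda(\bar z)))\|_*\le4\xi .$$

Step 3 guarantees that $\|z-\bar z\|\le\xi/\Lambda\le\xi$. Then (2.2) gives $\|p-\mathsf P(U_\lambda(\bar z))\|\le\xi$. Hence $\|J(z-p)\|_*\le6\xi$. Using (3.2) for $\hat p$, we get $\|J(\hat p-z)\|_*\le7\xi$, and the trial accepts.

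We used (3.2) twice and Lemma 3.1 four times. The total failure probability is at most $(4(m+n)+16)e^{-\ell}\le8(m+n)e^{-\ell}$. ∎

The test in Step 5 inspects only sampled actions. It nevertheless certifies the duality gap of the implicit step in the full game.

**Lemma 3.3.** *The probability that Trial$(u,\lambda)$ accepts while $G_\lambda(p)>103\Lambda^2\xi^2$ is at most $3(m+n)e^{-\ell}$.*

*Proof.* Condition on Steps 1–4, and let $\mathcal B$ be the set of actions $a$ with $|(J(\hat p-z))_a|>7\xi$. If one of the four distributions $p_{\rm x},p_{\rm y},w^+_{\rm x},w^+_{\rm y}$ gives $\mathcal B$ mass above $\xi^2/4$, the trial accepts with probability at most $(1-\xi^2/4)^k\le e^{-\ell}$.

Suppose instead that all four masses are at most $\xi^2/4$. Put $\Sigma:=D(p,w^+)+D(w^+,p)$. Every coordinate of $J(\hat p-z)$ lies in $[-2,2]$. Splitting the inner product in (2.2) according to $\mathcal B$ gives

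$$\Sigma=\lambda\langle w^+-p,J(\hat p-z)\rangle\le7\sqrt2\,\Lambda\xi\,\|w^+-p\|+2\Lambda\xi^2\le\tfrac12\Sigma+51\Lambda^2\xi^2 .$$

Thus $\Sigma\le102\Lambda^2\xi^2$.

By (3.2), the vector $g:=\lambda J(p-\hat p)$ satisfies $\|g\|_*\le\Lambda\xi$, except with probability $2(m+n)e^{-\ell}$. In that case, (2.5) and Pinsker's inequality give

$$G_\lambda(p)\le D(p,w^+)+\langle w^+-p,g\rangle+\tfrac12\|g\|_*^2\le\Sigma+\|g\|_*^2\le103\Lambda^2\xi^2 .\qquad∎$$

Write $w^t:=\mathsf P(u^t)$. Call iteration $t$ *regular* if

$$G_{\lambda_t}(p^t)\le103\Lambda^2\xi^2,\qquad\text{and either }\lambda_t=\Lambda\text{ or }D(p^t,w^t)\ge r^2/8.\tag{3.4}$$

This event is determined before the batch $\hat p^t$ is drawn.

**Corollary 3.1.** *Conditionally on the past, each iteration is regular with probability at least $1-11(B+1)(m+n)e^{-\ell}$.*

*Proof.* An iteration runs at most $B+1$ trials. Suppose that none of them has a failure of the kind bounded in Lemmas 3.2 and 3.3. The bound on $G_{\lambda_t}(p^t)$ then follows from Lemma 3.3. It is trivial if $\lambda_t=0$.

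If $\lambda_t<\Lambda$, the final $\lambda_+$ was rejected, so $\|p_{\lambda_+}-w^t\|>r$. Also, $\lambda_+-\lambda_t\le r/8$, and $G_{\lambda_t}(p^t)\le r^2/128$ by (3.1). Parts (i) and (ii) of Lemma 2.1 give

$$\|p^t-w^t\|\ge r-\tfrac38r-\tfrac18r=\tfrac r2 .$$

Pinsker's inequality completes the proof. ∎

### 3.2 Global Convergence Rate Analysis

**Theorem 3.1.** *Let $\varepsilon,\delta\in(0,1)$. In Algorithm 2, choose*

$$\eta=0,\qquad\Lambda=\varepsilon^{-1/3},\qquad\xi=\frac r{128\Lambda},\qquad T=\lceil64L/r^2\rceil ,$$

*and let $\sigma:=\sum_{t<T}\lambda_t$. With probability at least $1-\delta$, we have $\sigma>0$ and $\operatorname{gap}(u^T/\sigma)\le\varepsilon$. The numbers of rounds and of queries are, respectively,*

$$O\Big(\varepsilon^{-2/3}L\ln\frac2\varepsilon\Big)\qquad\text{and}\qquad O\Big(\varepsilon^{-2}L\ln\frac2\varepsilon\,\ln\frac{mn}{\varepsilon\delta}\Big).$$

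*Proof.* Define

$$M_t:=\lambda_t\big\langle\mathsf P(u^t+\lambda_tp^t),\,J(\hat p^t-p^t)\big\rangle .$$

The sum of the $M_t$ consists of $2kT$ martingale differences, one for each sample. Each of these lies in a predictable interval of length $2\Lambda/k$. By the Azuma–Hoeffding inequality, $\sum_tM_t\le\Lambda\xi\sqrt T$ except with probability $e^{-\ell}$.

By Corollary 3.1, (3.2) and the choice of $\ell$, the following hold together with probability at least $1-\delta$: this martingale bound, regularity of all iterations, and $\|J(\hat p^t-p^t)\|_*\le\xi$ for all $t$. On this event, (2.4) and Lemma 2.1(iii) give

$$\Psi(u^{t+1})\le\Psi(u^t)-D(p^t,w^t)+104\Lambda^2\xi^2+M_t .$$

Let $T_1$ be the number of iterations with $\lambda_t<\Lambda$. Sum over $t$, and use $\Lambda\xi=r/128$, $L\le Tr^2/64$ and $r\sqrt T\ge8$. This yields

$$0\le\Psi(u^T)\le L+\frac{Tr^2}{128}+\frac{r\sqrt T}{128}-\frac{T_1r^2}8\le\frac{Tr^2}{32}-\frac{T_1r^2}8 .$$

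Hence $T_1\le T/4$ and $\sigma\ge3T\Lambda/4$. By (2.6),

$$\operatorname{gap}(u^T/\sigma)\le\frac{\Psi(u^T)}\sigma\le\frac{r^2}{24\Lambda}\le\Lambda^{-3}=\varepsilon .$$

The costs follow from $T=O(\Lambda^2L)$, $B=O(\ln(2\Lambda))$ and $k=O(\Lambda^4\ell)$. ∎

**Remark 3.1.** The exponent $2/3$ comes from balancing two counts. About $L/(\varepsilon\Lambda)$ full steps suffice, and the potential permits about $\Lambda^2L$ shorter steps. The constants in this paper have not been optimized.

**Theorem 3.2.** *Let $0<\eta\le1/3$ and $\varepsilon\in(0,1)$. In Algorithm 2, choose $\Lambda=\eta^{-1/3}$, $\delta=1/10$, and*

$$\xi=\frac{r\sqrt{\varepsilon/L}}{2^{10}\Lambda},\qquad T=\Big\lceil\frac1\gamma\ln\frac{20L}\varepsilon\Big\rceil,\qquad\text{where }\gamma:=\frac{r^2}{320L}.$$

*With probability at least $2/3$, we have $D(z^*,\mathsf P(u^T))\le\varepsilon$. The method uses $O(\kappa^{1/3}L\ln\kappa\,\ln(20L/\varepsilon))$ rounds and $\tilde O(\kappa/\varepsilon)$ queries.*

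*Proof.* Note that $\gamma\le\eta\Lambda\le1/2$. Put $D_t:=D(z^*,w^t)$, so that $D_0\le L$. Also put $c_0:=104\Lambda^2\xi^2\le\gamma\varepsilon/20$.

Suppose that iteration $t$ is regular and $D_t\le20L$. We claim that

$$(1-\eta\lambda_t)\,[D_t-D(p^t,w^t)]\le(1-\gamma)D_t .$$

If $\lambda_t=\Lambda$, this follows from $\eta\Lambda\ge\gamma$. Otherwise the left side is at most $D_t-r^2/16$, and $r^2/16\ge\gamma D_t$.

Now apply Lemma 2.1(iv) and (2.5), and average over the batch $\hat p^t$. The linear term in (2.5) has mean zero, and the quadratic term has mean at most $\Lambda^2\xi^2$. Thus the conditional expectation of $D_{t+1}$ is at most $(1-\gamma)D_t+c_0$.

Let $Y_t:=D_t$ if every iteration $s<t$ is regular and has $D_s\le20L$. Let $Y_t:=0$ otherwise. Conditionally on the history before iteration $t$, the expectation of $Y_{t+1}$ is at most $(1-\gamma)Y_t+c_0$. Therefore

$$\mathbb E\,Y_T\le e^{-\gamma T}L+c_0/\gamma\le\varepsilon/10 ,$$

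and $\Pr(Y_T>\varepsilon)\le1/10$.

Moreover, $Y_t+(T-t)c_0$ is a nonnegative supermartingale, and

$$Tc_0\le\frac\varepsilon{20}\Big(1+\ln\frac{20L}\varepsilon\Big)\le L .$$

The maximal inequality gives $\Pr(\max_tY_t>20L)\le1/10$. Finally, by Corollary 3.1, some iteration is irregular with probability at most $1/10$. Outside these three events, $D_T=Y_T\le\varepsilon$.

The costs follow from $\Lambda^2=\kappa^{1/3}$ and $k=O(\kappa^{2/3}L\ell/\varepsilon)$. ∎

## 4 Lower Bounds for Logit-Sampling Methods

**Theorem 4.1.** *Let $0<\varepsilon\le1/64$, $m\ge\varepsilon^{-2}$ and $n\ge8\varepsilon^{-2}\ln(100m)$. Consider a randomized logit-sampling method that uses at most $Q$ queries and $R$ rounds. Suppose that, for every $A\in[-1,1]^{m\times n}$, it outputs a pair with gap at most $\varepsilon$ with probability at least $2/3$. Then:*

*(a) $Q\ge\varepsilon^{-2}/1000$.*

*(b) If $Q\le\varepsilon^{2/3}m/5$, then $R\ge\varepsilon^{-2/3}/8$.*

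*Proof.* We give the method more information. Whenever a row becomes known, the method sees the entire row. It may also query $\mathsf P_{\rm y}(v)$ at any $v\in\mathbb R^n$. It can then simulate all queries to $\mathsf P_{\rm x}$, because their arguments are supported on known rows. We exhibit random matrices on which it fails with probability greater than $1/3$.

*The instances.* Let $N\le m$ be odd, and let $a_1,\ldots,a_N$ be independent and uniform on $\{-1,1\}^n$. Let $S$ be a sum of $N$ independent uniform signs. Put

$$c:=\mathbb E|S|/N,\qquad a_0:=c\mathbf 1 .$$

Hölder's inequality and $\mathbb ES^4\le3N^2$ give $c\ge1/\sqrt{3N}$.

The matrix has $N$ *special rows* $b_1,\ldots,b_N$, defined by

$$b_l:=\frac{a_0-a_l}2\ \text{ for part (a)},\qquad b_l:=\frac{a_{l-1}-a_l}2\ \text{ for part (b)}.$$

The other $m-N$ rows are independent *decoys*. Each has the law of $(a-a')/2$, where $a$ and $a'$ are independent uniform sign vectors. All rows are placed in a uniformly random order.

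Let $\mathcal I$ be the set of columns $i$ with $\sum_{l=1}^Na_l(i)>0$. Then $|\mathcal I|\ge n/4$, except with probability $e^{-n/8}\le1/100$. Given $\mathcal I$ and the row order, the columns in $\mathcal I$ are independent, and $a_l(i)$ has mean $c$ for every $l$ and $i\in\mathcal I$. So every entry of these columns has mean zero.

By Hoeffding's inequality, the uniform strategy on $\mathcal I$ pays more than $\varepsilon$ against some row with probability at most $me^{-n\varepsilon^2/8}\le1/100$. Hence

$$\Pr(p^*>\varepsilon)\le1/50.\tag{4.1}$$

*Erasing rows.* Realize the $s$-th sample from $\mathsf P_{\rm y}(v)$ as $\arg\max_j\{(Av)_j+g_{s,j}\}$, where the $g_{s,j}$ are independent standard Gumbel variables.

For a set $E$ of rows, define the *$E$-erased run* using the same Gumbel variables and the same internal randomness. In this run, the maximum is taken over $j\notin E$, and naming a row of $E$ reveals the zero vector. The budgets $Q$ and $R$ are enforced by truncation. The erased run does not depend on the contents of the erased rows.

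Deleting an index that does not attain a maximum leaves the maximizer unchanged. Induction on the rounds therefore gives the following fact.

> $(\ast)$ Suppose that no row of $E$ becomes known before round $t$ of the true run. Then the two runs agree before round $t$. Moreover, every row outside $E$ that becomes known in round $t$ of the true run also becomes known in the erased run.

Let $x$ be player I's strategy in the true output, and let $x'$ be that in the $\{b_N\}$-erased run. Only $b_N$ involves $a_N$, so $x'$ is independent of $a_N$. By symmetry, $\Pr(a_N^\top x'\le0)\ge1/2$. By $(\ast)$, we have $x=x'$ unless $b_N$ becomes known. Thus

$$\Pr(a_N^\top x\le0)\ge\tfrac12-\Pr(b_N\text{ becomes known}).\tag{4.2}$$

*Part (a).* Let $N$ be the largest odd integer not exceeding $\varepsilon^{-2}/64$. Then $N\ge\varepsilon^{-2}/100$. If $a_N^\top x\le0$, then $b_N^\top x\ge c/2>2\varepsilon$. If also $p^*\le\varepsilon$, the gap exceeds $\varepsilon$.

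The special rows are exchangeable, so $b_N$ becomes known with probability at most $Q/N$. If $Q\le N/10$, then (4.1) and (4.2) show that the method fails with probability at least

$$\tfrac12-\tfrac1{10}-\tfrac1{50}>\tfrac13 .$$

This proves (a).

*Part (b).* Let $N$ be the largest odd integer not exceeding $\varepsilon^{-2/3}/4$. Then $\varepsilon^{-2/3}/8\le N\le m/2$. If $a_N^\top x\le0$, telescoping gives

$$\max_l\,b_l^\top x\ge\frac1N\sum_{l=1}^Nb_l^\top x=\frac{c-a_N^\top x}{2N}\ge\frac1{2\sqrt3\,N^{3/2}}>2\varepsilon .$$

As in part (a), it suffices to show that if $R<N$, then $b_N$ becomes known with probability at most $1/10$.

Say that a *skip* occurs if some $b_l$ becomes known in a round $t<l$. Consider the first round $t$ with a skip, and a row $b_l$ responsible for it. Before round $t$, the known special rows have indices at most $t-1\le l-2$. Apply $(\ast)$ with

$$E_l:=\{b_{l-1}\}\cup\{b_{l+1},\ldots,b_N\}.$$

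It shows that $b_l$ becomes known in the $E_l$-erased run.

Now fix $l\ge2$. In the $E_l$-erased run, the other surviving special rows are $b_1,\ldots,b_{l-2}$, which depend only on $a_1,\ldots,a_{l-2}$. The row $b_l=(a_{l-1}-a_l)/2$ is independent of them, and it has exactly the law of a decoy. It is therefore exchangeable with the $m-N$ decoys. At most $Q$ rows become known, so $b_l$ is among them with probability at most $Q/(m-N+1)$.

A union bound over $l$ gives

$$\Pr(\text{a skip occurs})\le\frac{NQ}{m-N+1}\le\frac1{10}.$$

If $R<N$, then $b_N$ cannot become known without a skip. This proves (b). ∎

**Remark 4.1.** Some restriction on $Q$ in part (b) is necessary, since naming all $m+n$ actions reveals the game in one round. For any fixed $C\ge2$, we may take $m=\lceil5\varepsilon^{-C-1}\rceil$ and the smallest permitted $n$. Then $L=O(\ln(1/\varepsilon))$, and even $\varepsilon^{-C}$ queries do not reduce the number of rounds below $\varepsilon^{-2/3}/8$. On these games, Theorems 3.1 and 4.1 match up to powers of $\ln(1/\varepsilon)$.

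## 5 Application to Parallel Computation

We now charge for computation. The model is a parallel random-access machine that can read entries of $A$, draw uniform random reals, and perform real arithmetic, comparisons, exponentials and logarithms at unit cost. We use the fact that two $k\times k$ matrices can be multiplied with $O(k^{2.5})$ work and polylogarithmic depth [17, 18].

**Theorem 5.1.** *Let $\varepsilon,\delta\in(0,1)$. In this model, a pair with gap at most $\varepsilon$ can be computed, with probability at least $1-\delta$, in depth $\tilde O(\varepsilon^{-2/3})$ and work $\tilde O((m+n)\varepsilon^{-2}+\varepsilon^{-4})$.*

*Proof.* Run Algorithm 2 with the parameters of Theorem 3.1, and store $Ju^t$ explicitly. Applying $J$ to a vector supported on a batch costs $O((m+n)k)$ work and logarithmic depth. Batches are drawn by prefix sums and binary search. It remains to implement Step 3 of a trial.

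List the $2k$ samples of $\hat q$ with multiplicity. Represent a pair supported on them by weights $\mathbf 1+\zeta\in\mathbb R^{2k}$, where sample $s$ receives mass $(1+\zeta_s)/k$. Let $\Pi$ be the orthogonal projection that subtracts the mean within each player's half. Normalization of the pair means that $\Pi\zeta=\zeta$.

Let $\tilde A$ be the sampled $k\times k$ payoff matrix, and let $g$ list the coordinates of $\lambda J\hat w$ at the samples. Define

$$K:=\frac\lambda k\begin{pmatrix}0&-\tilde A^\top\\ \tilde A&0\end{pmatrix},\qquad W:=\Pi K\Pi,\qquad b:=\Pi(K\mathbf 1-g).$$

The matrix $W$ is skew-symmetric, and $\|W\|_2\le\Lambda$. The weights $\mathbf 1+\bar\zeta$ given by the tilt defining $\bar z$ satisfy

$$\Pi\ln(\mathbf 1+\bar\zeta)=W\bar\zeta+b .$$

Step 3 requires accuracy only when $\|\lambda J(\bar z-\hat w)\|_*\le1/8$, so assume this. All weights then lie in $[e^{-1/4},e^{1/4}]\subset[3/4,4/3]$. In particular, $\|\bar\zeta\|_2\le\sqrt k$.

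Let $\chi$ equal the logarithm on $[3/4,4/3]$, extended along its tangent lines outside this interval. Then $|1-\chi'|\le1/3$ everywhere. Hence

$$F(\zeta):=b+\Pi\big(\zeta-\chi(\mathbf 1+\zeta)\big)$$

is $\frac13$-Lipschitz in the Euclidean norm, and $\bar\zeta=(I-W)^{-1}F(\bar\zeta)$.

To approximate the inverse, put $H:=I-(I-W^2)/(1+\Lambda^2)$, so that $0\preceq H\preceq\frac{\Lambda^2}{1+\Lambda^2}I$. Define

$$V_s:=\frac{I+W}{1+\Lambda^2}\prod_{i=0}^{s-1}\big(I+H^{2^i}\big)=(I-W)^{-1}\big(I-H^{2^s}\big).$$

This matrix is computed with $O(s)$ matrix multiplications. It preserves the range of $\Pi$. Since $W$ is skew-symmetric, $\|V_s\|_2\le1$.

Iterate $\zeta^{i+1}:=V_sF(\zeta^i)$ from $\zeta^0=0$. This map is a $\frac13$-contraction, and it moves $\bar\zeta$ by $\|H^{2^s}\bar\zeta\|_2$. Therefore

$$\|\zeta^i-\bar\zeta\|_2\le\Big(3^{-i}+\tfrac32\|H\|_2^{2^s}\Big)\sqrt k .$$

For some $i,s=O(\ln k)$, fixed in advance, the right side is at most $\xi/\Lambda$. The resulting weights are then positive. By the Cauchy–Schwarz inequality, they define a pair $z$ with $\|z-\bar z\|\le\xi/\Lambda$.

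We run this procedure in every trial. If it produces a negative weight, we return $z=\hat q$. This can happen only when Step 3 imposes no accuracy requirement.

A trial thus takes polylogarithmic depth and $\tilde O((m+n)k+k^{2.5})$ work. There are $\tilde O(\varepsilon^{-2/3})$ trials and $k=\tilde O(\varepsilon^{-4/3})$, which gives the stated bounds. ∎

## Appendix A. Proof of Lemma 3.1

Put $\beta:=1/16$. Products and exponentials of vectors are taken entrywise.

Let $g$ be a product of $s\ge0$ rows of $A$, with repetitions allowed. The entries of $e^\phi g$ lie in $[-e^\beta,e^\beta]$. By Hoeffding's inequality,

$$|\langle\hat q-q,e^\phi g\rangle|\le e^\beta\sqrt{s+1}\,\xi/\sqrt2\tag{A.1}$$

except with probability $2e^{-(s+1)\ell}$. There are at most $m^s$ such products, and $e^\ell\ge2m$. Hence (A.1) holds for all $s$ and $g$ simultaneously, except with probability

$$\sum_{s\ge0}2m^se^{-(s+1)\ell}\le4e^{-\ell}.$$

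Assume this event. Let $\theta=\phi+A^\top d$ with $\|d\|_1\le\beta$, and let $f$ be a row of $A$ or the all-ones vector. The vector $f\,(A^\top d)^s$ is a linear combination of products of at most $s+1$ rows. The absolute values of its coefficients sum to at most $\beta^s$. Expanding $e^{A^\top d}$ and using $\sqrt{s+2}\le\sqrt2\cdot2^s$, we obtain

$$|\langle\hat q-q,e^\theta f\rangle|\le\frac{e^\beta\xi}{\sqrt2}\sum_{s\ge0}\frac{\beta^s\sqrt{s+2}}{s!}\le e^{3\beta}\xi.\tag{A.2}$$

For a row $f$, we have the identity

$$\langle\hat q[\theta]-q[\theta],f\rangle=\frac{\langle\hat q-q,e^\theta f\rangle-\langle\hat q[\theta],f\rangle\,\langle\hat q-q,e^\theta\rangle}{\langle q,e^\theta\rangle}.$$

Here $|\langle\hat q[\theta],f\rangle|\le1$ and $\langle q,e^\theta\rangle\ge e^{-2\beta}$. By (A.2), the absolute value of the left side is at most $2e^{5\beta}\xi\le2\sqrt2\,\xi$. The proof for player II is the same. ∎
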